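\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Spectral decomposition of random banded Hessenberg operators and Hermite-Pad\'e approximation inside the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider banded Hessenberg operators with unit superdiagonal whose other diagonals are independent, bounded, complex i.i.d.\ sequences, the lowest one having a finite negative moment. If the main diagonal is not constant, we prove that almost surely the Weyl functions are series of simple fractions with geometrically decreasing residues, the Hermite-Pad\'e approximants converge to these series outside a set of Hausdorff dimension zero, and the two-sided operator has an eigenfunction expansion that converges absolutely in each entry. If at least one diagonal is not constant, we construct a family of exponentially localized eigenvectors and characterize its completeness in terms of two Lyapunov exponents. Completeness holds for the Anderson model with a complex potential and for the Feinberg-Zee random hopping matrix.
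\end{abstract}

\section{Introduction}

Monic polynomials generated by a three-term recurrence with bounded real coefficients, the last of them positive, are orthogonal with respect to a measure. This measure diagonalizes the Jacobi operator, its Cauchy transform is the Weyl function, and by Markov's theorem the Pad\'e approximants converge to that transform. For a recurrence
\begin{equation}\label{eq:rec}
zq_n=q_{n+1}+a^{(0)}_{n+1}q_n+a^{(1)}_nq_{n-1}+\cdots+a^{(p)}_{n-p+1}q_{n-p}
\end{equation}
of higher order, or with complex coefficients, the algebraic part of this theory survives. Kalyagin \cite{Kal} showed that the $q_n$ are the denominators of Hermite-Pad\'e approximants to the Weyl functions of a banded Hessenberg operator. But this operator is not normal, and there is no spectral theorem to provide measures or eigenfunction expansions. General convergence theorems concern the resolvent set, see \cite{Kal,Beck}. In this paper we show that the missing analytic part is restored when the coefficients are random.

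We use the model of L\'opez-Garc\'ia and Prokhorov \cite{LP}. Fix $p\geq1$ and probability measures $\mu_0,\ldots,\mu_p$ on $\C$. The following conditions are in force throughout.
\begin{itemize}
\item[(a1)] The variables $a_n^{(k)}$, $n\in\Z$, $0\le k\le p$, are independent, and $a_n^{(k)}$ has the compactly supported distribution $\mu_k$.
\item[(a2)] $\int|t|^{-\alpha}\,d\mu_p(t)<\infty$ for some $\alpha>0$.
\item[(a3)] At least one $\mu_k$ is not a point mass.
\end{itemize}
No density is required, so Bernoulli distributions are allowed. Let $M$ be the matrix indexed by $\Z$ with
\[
M(j-1,j)=1,\qquad M(j+k,j)=a_j^{(k)},\quad 0\le k\le p,
\]
and all other entries zero. Let $H$ and $H_n$ be its restrictions to the indices $i,j\geq1$ and $1\le i,j\le n$. We identify $M$ and $H$ with bounded operators on $\ell^2(\Z)$ and $\ell^2(\mathbb N)$, with standard basis $(e_j)$. For large $|z|$ the Weyl functions are
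\[
\phi_j(z)=\langle(z-H)^{-1}e_j,e_1\rangle,\quad 1\le j\le p,\qquad W(z)=\langle(z-M)^{-1}e_0,e_0\rangle .
\]
Let $q_n=\det(z-H_n)$, and let $q_{n,j}$ be the same determinant with the first $j$ rows and columns removed. Kalyagin's theorem states that
\begin{equation}\label{eq:Kal}
q_n\phi_j-q_{n,j}=O(z^{-n_j-1}),\quad z\to\infty,\qquad n_j=\lfloor (n-j)/p\rfloor+1 .
\end{equation}
It was proved in \cite{LP} that the mean moments of the eigenvalue distribution $\sigma_n$ of $H_n$ converge, with generating function $\E W(z)$; see \cite{KLP} for general banded matrices. The authors of \cite{LP} asked whether the mean measures themselves converge, and what the limit is. Their formulas live near infinity. We determine what the functions $\phi_j$ and $W$ are in the region occupied by the eigenvalues.

Let $\gamma_1(z)\geq\gamma_2(z)$ be the two largest Lyapunov exponents of the i.i.d.\ matrices
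\begin{equation}\label{eq:A}
A_n(z)=\begin{pmatrix}
z-a_n^{(0)}&-a_n^{(1)}&\cdots&-a_n^{(p)}\\
1&&&0\\
&\ddots&&\vdots\\
&&1&0
\end{pmatrix},
\qquad\text{and put}\qquad \sigma:=\frac1{2\pi}\Delta\gamma_1 .
\end{equation}
This is a probability measure with compact support. Our first result is a counterpart of the theorems of Favard and Markov.

\begin{theorem}\label{theo:one}
Assume \textup{(a1), (a2)}, and that $\mu_0$ is not a point mass. There is $c>0$ such that almost surely there exist a bounded sequence of distinct points $\lambda_k$ and nonzero vectors $(c_{1,k},\ldots,c_{p,k})$, with $|c_{j,k}|\le e^{-ck}$ for large $k$, having the following properties.
\begin{itemize}
\item[(i)] For large $|z|$,
\begin{equation}\label{eq:Borel}
\phi_j(z)=\sum_{k=1}^\infty\frac{c_{j,k}}{z-\lambda_k},\qquad 1\le j\le p .
\end{equation}
The $q_n$ are multiple orthogonal with respect to the corresponding atomic measures: $\sum_kc_{j,k}\lambda_k^m\,q_n(\lambda_k)=0$ for $0\le m<n_j$.
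\item[(ii)] For every $z\in\C$ outside a set of Hausdorff dimension zero, the series \eqref{eq:Borel} converge absolutely, and $q_{n,j}(z)/q_n(z)$ converges geometrically fast to the sum, still denoted $\phi_j(z)$. For Lebesgue almost every $z$,
\begin{equation}\label{eq:rate}
\lim_{n\to\infty}\ \max_{1\le j\le p}\Big|\phi_j(z)-\frac{q_{n,j}(z)}{q_n(z)}\Big|^{1/n}=e^{\gamma_2(z)-\gamma_1(z)}<1 .
\end{equation}
\item[(iii)] The measures $\frac1n\sum_{k\le n}\delta_{\lambda_k}$ converge weakly to $\sigma$, and the set of limit points of $(\lambda_k)$ is $\supp\sigma$. The vector $(\phi_1,\ldots,\phi_p)$ is meromorphic off $\supp\sigma$. In no open disk meeting $\supp\sigma$ does it agree with a meromorphic vector function on a set of positive area.
\end{itemize}
\end{theorem}

So the approximants, which are built from the expansion at infinity, converge across a natural boundary. The second result concerns the two-sided operator. Put
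\[
S:=\{z\in\C:\gamma_2(z)<0<\gamma_1(z)\}.
\]

\begin{theorem}\label{theo:two}
Assume \textup{(a1)--(a3)}. Almost surely there are a countable set $\Lambda\subset\supp\sigma$ and, for each $\lambda\in\Lambda$, sequences $\psi_\lambda,\tilde\psi_\lambda\in\C^\Z$ with $M\psi_\lambda=\lambda\psi_\lambda$ and $M^T\tilde\psi_\lambda=\lambda\tilde\psi_\lambda$, such that the following holds for $P_\lambda(i,j):=\psi_\lambda(i)\tilde\psi_\lambda(j)$.
\begin{itemize}
\item[(i)] $P_\lambda(i,i)$ decays exponentially in $|i|$, and $\sum_iP_\lambda(i,i)=1$. If $\nu(\lambda)$ is the first index at which $|P_\lambda(i,i)|$ is maximal, then
\begin{equation}\label{eq:intensity}
\sigma=\E\sum_{\lambda\in\Lambda,\ \nu(\lambda)=0}\delta_\lambda .
\end{equation}
\item[(ii)] For $\lambda\in\Lambda\cap S$ both $\psi_\lambda$ and $\tilde\psi_\lambda$ decay exponentially. The orthogonal projection $\Pi$ onto the closed span of $\{\psi_\lambda:\lambda\in\Lambda\cap S\}$ satisfies
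\begin{equation}\label{eq:dimension}
\E\langle\Pi e_0,e_0\rangle=\sigma(S).
\end{equation}
Thus these eigenvectors are almost surely complete in $\ell^2(\Z)$ if and only if $\sigma(S)=1$. In that case the point spectrum of $M$ is $\Lambda$, and every eigenvalue is algebraically simple.
\item[(iii)] If $\mu_0$ is not a point mass, then for all $i,j$ and every entire function $f$,
\begin{equation}\label{eq:expansion}
\sum_{\lambda\in\Lambda}|P_\lambda(i,j)|<\infty,\qquad f(M)(i,j)=\sum_{\lambda\in\Lambda}f(\lambda)P_\lambda(i,j).
\end{equation}
If in addition $\supp\sigma\subset S$, then $\sum_\lambda|P_\lambda(i,j)|\le C_je^{-c|i|}$, with $c>0$ and random constants $C_j<\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:examples}
Under \textup{(a1)--(a3)}, the operator $M$ almost surely has a complete system of exponentially decaying eigenvectors in each of the following cases:
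\begin{itemize}
\item[(a)] $p=1$ and $\int\log|t|\,d\mu_1(t)=0$;
\item[(b)] $p$ is arbitrary, and $\mu_0$ is uniform on a disk $|t|\le R$ with $R$ large enough in terms of $\mu_1,\ldots,\mu_p$.
\end{itemize}
\end{corollary}

Case (a) includes the Anderson model with any bounded nonconstant complex i.i.d.\ potential ($\mu_1=\delta_1$), and the random hopping matrix of Feinberg and Zee \cite{FZ} ($\mu_0=\delta_0$, $\mu_1$ uniform on $\{\pm1\}$). We do not claim that the eigenvectors form a basis, and we do not prove \eqref{eq:expansion} when $\mu_0$ is a point mass.

For self-adjoint Jacobi operators, Corollary~\ref{cor:examples} is Anderson localization \cite{KS,CKM}, whose proofs use the spectral theorem. Pad\'e approximants of random Stieltjes fractions, which also belong to the self-adjoint setting, were studied in \cite{MTW}. For non-self-adjoint random operators, much is known about the spectrum as a set \cite{Dav,CD}, and the bidiagonal case can be analyzed explicitly \cite{TCE}. The set $S$ is the analogue of the localized region in the model of Hatano and Nelson \cite{HN}. The closest earlier work is that of Goldsheid and Khoruzhenko \cite{GK}, who proved $\sigma_n\to\sigma$ for $p=1$. Their argument gives the same for all $p$ once the estimates of Section~\ref{sec:tm} are available, see \eqref{eq:esd}. We know of no earlier expansion or completeness theorem for operators of our class that cannot be symmetrized.

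Our substitute for the spectral theorem is Theorem~\ref{theo:gap}, which says that the eigenvalues of $H_n$ are simple and polynomially separated with high probability. For self-adjoint models with singular distributions, estimates of this kind go back to Bourgain \cite{Bou}; see also \cite{Han}. Here a new difficulty is that a single short stretch of the matrix might produce an approximate Jordan block. We show that such a block would force a vector of Hermite-Pad\'e approximants to lie near an algebraic hypersurface that is independent of it.

The paper is organized as follows. Section~\ref{sec:tm} collects estimates for products of the matrices \eqref{eq:A}. Section~\ref{sec:zeros} proves the separation of eigenvalues. In Section~\ref{sec:poles} we follow individual poles and residues as the size of the matrix grows. Theorem~\ref{theo:one} is proved in Section~\ref{sec:HP}. In Section~\ref{sec:two} we prove Theorem~\ref{theo:two} and Corollary~\ref{cor:examples}, and extend the formula of \cite{LP} for $\E W(z)$ into the spectrum.

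\section{Transfer matrices}\label{sec:tm}

Let $u_0,\ldots,u_p$ be the standard basis of $\C^{p+1}$, and $u=u_0$. For an interval of integers $I=[m,n]$, let $M_I$ be the corresponding principal submatrix of $M$, and put
\[
Q_I=\det(z-M_I),\qquad A_I=A_m\cdots A_n,\qquad \xi_I=A_Iu/Q_I .
\]
We set $Q_{[n+1,n]}=1$, and $Q_{[m,n]}=0$ for $m>n+1$. Expansion along the first column gives
\[
A_Iu=(Q_{[m,n]},Q_{[m+1,n]},\ldots,Q_{[m+p,n]})^T .
\]
Hence $Q_I=u^TA_Iu$, and $\xi_{[1,n]}=(1,q_{n,1}/q_n,\ldots,q_{n,p}/q_n)^T$ is the vector of approximants. For $i,j\in I$,
\begin{equation}\label{eq:Green}
(z-M_I)^{-1}(i,j)=g^I_{ij}-Q_{[j+1,i-1]},\qquad g^I_{ij}:=\frac{Q_{[m,i-1]}\,Q_{[j+1,n]}}{Q_I}.
\end{equation}
Indeed, by \eqref{eq:rec} the matrix $z-M_I$ maps $(Q_{[m,i-1]})_{i}$ to $Q_Ie_n$, and $(Q_{[j+1,i-1]})_{i}$ to $Q_{[j+1,n]}e_n-e_j$.

For consecutive intervals $J_1,J_2,J_3$, possibly empty, write $Q_{12}=Q_{J_1\cup J_2}$, and so on. The expression on the left below is a $2\times2$ determinant, so
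\begin{equation}\label{eq:minor}
|Q_{123}Q_2-Q_{12}Q_{23}|\le\|u^TA_{J_1}\|\,\|{\wedge^2A_{J_2}}\|\,\|A_{J_3}u\| .
\end{equation}
A \emph{form} is a homogeneous polynomial $Y$ on $\C^{p+1}$, with norm $\|Y\|=\max_{\|v\|=1}|Y(v)|$. Let $\Gamma_z$ be the group generated by the nonzero scalars and the invertible matrices in the support of the law of $A_1(z)$.

\begin{lemma}\label{lem:group}
There is a finite set $E$, which is empty if $\mu_0$ is not a point mass, such that for $z\in\Omega:=\C\setminus E$ we have $\gamma_1(z)>\gamma_2(z)$, and $\Gamma_z$ acts irreducibly on the forms of each degree. For all but countably many $z$, the group $\Gamma_z$ is Zariski dense in $GL_{p+1}(\C)$.
\end{lemma}

\begin{proof}
Choose two points of $\prod_k\supp\mu_k$ with nonzero last coordinate that differ in exactly one coordinate $k$, taking $k=0$ if possible. Let $A,A'$ be the corresponding matrices, $(a_0,\ldots,a_p)$ the first point, and $R=A^{-1}A'$. Then $A'-A$ is a nonzero multiple of $uu_k^T$. The vector $u$ is cyclic for $A$. So is the covector $u_k^T$, since $u_j^TA=u_{j-1}^T$ and $A$ is invertible. Let $\mathfrak g$ be the Lie algebra of the complex Zariski closure of $\Gamma_z$.

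\emph{Generic $z$.} The eigenvalues $t_0,\ldots,t_p$ of $A$ solve $z=t+\sum_ja_jt^{-j}$, so they are the branches of one algebraic function. At infinity, one branch is asymptotic to $z$ and the others have order $|z|^{-1/p}$. Suppose $\prod t_i^{m_i}$ is constant, where $m_i\in\Z$ and $\sum m_i=0$. Continuing $t_i$ to the large branch gives $m_i(1+1/p)=0$. Therefore, for all but countably many $z$, the matrix $A$ and the scalars generate a Zariski dense subgroup of a maximal torus. The same holds for $A'$.

In an eigenbasis of $A$, the algebra $\mathfrak g$ then contains all diagonal matrices. It is thus spanned by matrix units, and is an associative algebra. It contains $A$ and $A'$, hence $uu_k^T$, and by cyclicity all matrices. This proves the last assertion.

\emph{The case $k=0$.} Let $z$ be arbitrary. Since $A^{-1}u=-u_p/a_p$, the matrix $R-1$ is nilpotent of rank one. So $\mathfrak g$ contains it and its conjugates $v_lw_l$, where $v_l=A^{l-1}u$ and $w_l=u^TA^{-l}$, $l\in\Z$. We have $w_{l-1}v_l=1$ and $w_{l+p}v_l=-1/a_p$. A nonzero $\mathfrak g$-invariant subspace contains some $v_l$, hence $v_{l-1}$ and $v_{l+p}$, hence all $v_l$. Thus $\mathfrak g$ is irreducible.

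By a theorem of Cartan \cite{GQS}, an irreducible complex linear Lie algebra containing an element of rank one contains the special linear or a symplectic algebra of the space. Both act irreducibly on the forms of each degree. Moreover, $R^m/m$ converges to a matrix of rank one.

\emph{The case $k\geq1$.} By Burnside's theorem, the pair $A,A'$ is irreducible in a given representation if and only if certain determinants, polynomial in $z$, do not all vanish. By the generic case, for all but finitely many $z$ this pair is irreducible both on $\mathfrak{sl}_{p+1}$ and on the forms of one fixed large degree. The first property makes the group that it generates Zariski dense or finite modulo scalars. The second excludes the finite case, because by Jordan's theorem the irreducible representations of finite subgroups of $SL_{p+1}(\C)$ have bounded dimension.

If $\Gamma_z$ is bounded modulo scalars, the eigenvalues of $A$ have equal moduli, so $\overline{\tr A}=|a_p|^{2/(p+1)}\tr A^{-1}$. For $p\geq2$ this determines $z$, since $\tr A^{-1}=-a_{p-1}/a_p$. For $p=1$ it reads $\overline{z-a_0}=(z-a_0)|a_1|/a_1$. Together with the same identity for $A'$ and with $|\det R|=1$, this forces $z=a_0$.

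Outside a finite set we can therefore find $g_m\in\Gamma_z$ with $\|g_m\|\|g_m^{-1}\|\to\infty$, $g_m/\|g_m\|\to\pi$ and $g_m^{-1}/\|g_m^{-1}\|\to\pi'$. By Zariski density there is $h\in\Gamma_z$ with $\pi h(R-1)h^{-1}\pi'\ne0$. This matrix has rank one, and is a limit of multiples of $g_mhRh^{-1}g_m^{-1}$.

In both cases $\Gamma_z$ is strongly irreducible and has a matrix of rank one in its closure. By the theorem of Gol'dsheid and Margulis \cite{GM}, the latter property depends only on the real Zariski closure, so it is shared by the semigroup generated by the support and the scalars. By the theorem of Guivarc'h and Raugi (see \cite{BQ}), these two properties imply $\gamma_1>\gamma_2$.
\end{proof}

From now on $K$ denotes a compact subset of $\Omega$. The positive constants $c,C$ may depend on $K$ and may change from line to line. The next two lemmas are standard for fixed $z$, see \cite{BQ}. We need them locally uniformly. They also hold for the transposed products, with the same proofs.

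\begin{lemma}\label{lem:LD}
Let $z_0\in\Omega$, $s\geq1$, $\epsilon>0$, and write $\gamma_j=\gamma_j(z_0)$. For $z$ in a neighborhood of $z_0$, $|I|=n$, unit vectors $v$, and forms $Y$ of degree $s$ and norm one, each of the inequalities
\begin{gather*}
e^{(\gamma_1-\epsilon)n}\le\|A_Iv\|,\qquad \|A_I\|\le e^{(\gamma_1+\epsilon)n},\\
e^{(s\gamma_1-\epsilon)n}\le\|Y\circ A_I\|,\qquad \|{\wedge^2A_I}\|\le e^{(\gamma_1+\gamma_2+\epsilon)n}
\end{gather*}
fails with probability at most $Ce^{-cn}$.
\end{lemma}

\begin{proof}
In each representation involved, $\frac1m\E\log\|A_{[1,m]}\|$ tends to the top exponent. In an irreducible one, so does $\frac1m\E\log\|A_{[1,m]}v\|$, uniformly over unit vectors \cite[Chapter 4]{BQ}. Fix $m$ for which these means at $z_0$ are within $\epsilon/2$ of their limits. Since $\|A_j^{-1}\|\le C/|a_j^{(p)}|$, condition (a2) and dominated convergence show that this persists near $z_0$.

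Cut $I$ into blocks of length $m$. For the upper bounds, use submultiplicativity. For the lower bounds, write the logarithm as a sum of increments over the blocks. In both cases the terms have controlled conditional means and, by (a2), a uniformly bounded exponential moment. Chernoff's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
Fix $s\geq1$. For $z\in K$, $t\geq0$, unit vectors $v$, and forms $Y$ of degree $s$ and norm one, each of the following fails with probability at most $Ce^{-ct}$:
\begin{align}
&|Y(A_Iv)|>e^{-t}\|A_I\|^s,\qquad\text{provided that } t\le|I|,\label{eq:anti}\\
&\sup\nolimits_{K}\|A_I^{-1}\|\le e^{C|I|+t},\label{eq:inv}\\
&\|A_Iv\|\geq e^{-t}\|A_I\| .\label{eq:norm}
\end{align}
Also, $\|{\wedge^2A_I}\|\le e^{-c|I|}\|A_I\|^2$ fails with probability at most $Ce^{-c|I|}$. In particular, $\gamma_1-\gamma_2\geq c$ on $K$.
\end{lemma}

\begin{proof}
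By compactness we may work near one point $z_0$. The assertion on $\wedge^2A_I$ follows from Lemma~\ref{lem:LD}, and \eqref{eq:inv} follows from (a2) and Markov's inequality.

For \eqref{eq:anti}, let $I=[1,n]$, $B_m=A_{[1,m]}$, $k=\lfloor t\rfloor$ and $\chi=\gamma_1(z_0)-\gamma_2(z_0)$. Take $\epsilon$ small in terms of $s$ and $\chi$. We may assume that $k$ is large. Outside an event of probability $Ce^{-ck}$, the inequalities of Lemma~\ref{lem:LD} hold for all $B_m$ with $m\geq k$. Choose a unit vector $v'$ with $|Y(B_kv')|=\|Y\circ B_k\|$. Then
\[
\|B_kv'\|\geq e^{(\gamma_1-\epsilon)k},\qquad |Y(B_kv')|\geq e^{-(s+1)\epsilon k}\|B_kv'\|^s .
\]
The sine of the angle between $B_mv$ and $B_{m+1}v$ is at most
\[
C\|{\wedge^2B_m}\|/(\|B_mv\|\|B_{m+1}v\|)\le Ce^{-(\chi-3\epsilon)m},
\]
and the same bound with $m=k$ holds for $B_kv$ and $B_kv'$. So the directions of $B_nv$ and $B_kv'$ differ by at most $Ce^{-(\chi-3\epsilon)k}$, and
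\[
|Y(B_nv)|\geq\tfrac12e^{-(s+1)\epsilon k}\|B_nv\|^s .
\]
The transposed statement with $s=1$ gives $|u_j^TB_nv|\geq\frac12e^{-2\epsilon k}\|u_j^TB_n\|$ for each $j$. Hence $\|B_nv\|\geq ce^{-2\epsilon k}\|B_n\|$, and \eqref{eq:anti} follows.

Finally, \eqref{eq:norm} follows from \eqref{eq:inv} if $|I|\le\delta t$ for a small constant $\delta$. Otherwise it follows from \eqref{eq:anti} with $\delta t$ in place of $t$.
\end{proof}

\begin{lemma}\label{lem:decouple}
Let $J_1,J_2,J_3$ be consecutive intervals, $|J_2|\geq L$, and $z\in K$. Outside an event of probability $Ce^{-cL}$,
\[
\Big|\frac{Q_{123}Q_2}{Q_{12}Q_{23}}-1\Big|\le e^{-cL},\qquad \|\xi_{J_2\cup J_3}-\xi_{J_2}\|\le e^{-cL}.
\]
\end{lemma}

\begin{proof}
Condition on $\eta=u^TA_{J_1}$ and $v=A_{J_3}u$, and put $B=A_{J_2}$. Apply \eqref{eq:anti}, with $t=\epsilon L$, to $Q_{12}=\eta Bu$, $Q_{23}=u^TBv$ and $Q_2=u^TBu$. By \eqref{eq:minor}, the first quantity is at most $e^{2\epsilon L}\|{\wedge^2B}\|/\|B\|^2$. The coordinates of $Q_{23}Q_2(\xi_{J_2\cup J_3}-\xi_{J_2})$ are coordinates of $Bu\wedge Bv$, so the second quantity has the same bound. Now use Lemma~\ref{lem:est} with $\epsilon$ small.
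\end{proof}

We often use the following consequence of Fubini's theorem and Markov's inequality. If an estimate fails with probability at most $Ce^{-2cL}$ for each $z\in K$, then outside an event of probability $C'e^{-cL}$ it holds on $K$ except on a set of area $e^{-cL}$.

Write $D(y,r)$ for the open disk. We call $I$ \emph{$t$-regular at $y$} if $\|A_I(z)\|\le2e^t|Q_I(z)|$ for all $z\in D(y,e^{-3t})$. Then $Q_I$ has no zeros in that disk.

\begin{lemma}\label{lem:regular}
If $y\in K$ and $|I|\geq t$, then $I$ is $t$-regular at $y$ outside an event of probability $C|I|^2e^{-ct}$.
\end{lemma}

\begin{proof}
Let $I=[m,n]$. We may assume $|I|\le e^t/4$. Apply \eqref{eq:anti} once, and \eqref{eq:norm} twice for each pair $i\le j$ in $I$. Since $\|A_j\|\geq1$, with the stated probability we have at $y$
\[
\|A_I\|\le e^t|Q_I|,\qquad \|A_{[i,j-1]}\|\,\|A_{[j+1,n]}\|\le e^t\|A_{[i,n]}\| .
\]
Expand the product of the matrices $A_j(z)=A_j(y)+(z-y)uu^T$. The coefficient of $(z-y)^r$ has norm at most $(|I|e^t)^r\|A_I(y)\|$. For $|z-y|<e^{-3t}$ we get $\|A_I(z)-A_I(y)\|\le\frac13e^{-t}\|A_I(y)\|\le\frac13|Q_I(y)|$, which suffices.
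\end{proof}

\section{Zeros of random characteristic polynomials}\label{sec:zeros}

Sets of small area are removed with the following inequality of Remez type.

\begin{lemma}\label{lem:Remez}
Let $h$ be a rational function of degree at most $N$ without poles in $D(x,d)$. If $|h|\le\epsilon$ on $D(x,d)$ except on a set of area at most $d^2/(32N^4)$, then $|h|\le8\epsilon$ on $D(x,d/2N)$.
\end{lemma}

\begin{proof}
Write $h=f/g$ in lowest terms with $g(x)=1$. On $D(x,d/2N)$ we have $\frac12\le|g|\le2$. Let $m$ be the supremum of $|f|$ there. By Bernstein's inequality, $|f'|\le2N^2m/d$ there. Hence $|f|\geq m/2$ on a subdisk of radius $d/(8N^2)$. This subdisk is not contained in the exceptional set, so $m\le4\epsilon$.
\end{proof}

\begin{theorem}\label{theo:gap}
Let $K\subset\Omega$ be compact and $1\le T\le n$. Outside an event of probability $Cn^Ce^{-cT}$, every zero of $q_n$ in $K$ is simple and lies at distance at least $e^{-T}$ from all other zeros.
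\end{theorem}

\begin{proof}
Put $\ell=\lfloor T/C_0\rfloor$, where the large constant $C_0$ is chosen at the end. We may assume that $\ell$ exceeds a large multiple of $\log 2n$, since otherwise there is nothing to prove. Call an event \emph{likely} if its complement has probability at most $Cn^Ce^{-c\ell}$. An intersection of polynomially many likely events is likely. The results of Section~\ref{sec:tm} are applied on compact neighborhoods of $K$.

\emph{Step 1: every zero is close to a zero of a short block.} Cut $[1,n]$ into consecutive intervals $J_1,\ldots,J_m$ with lengths between $\ell$ and $2\ell$. As in the avalanche principle of Goldstein and Schlag \cite{GS}, consider
\[
R=\frac{q_n\prod_{i=2}^{m-1}Q_{J_i}}{\prod_{i=1}^{m-1}Q_{J_i\cup J_{i+1}}}
=\prod_{i=2}^{m-1}\frac{Q_{J_1\cup\cdots\cup J_{i+1}}\,Q_{J_i}}{Q_{J_1\cup\cdots\cup J_i}\,Q_{J_i\cup J_{i+1}}}.
\]
By Lemma~\ref{lem:decouple}, it is likely that $|R-1|\le1/10$ near $K$, except on a set of area $e^{-c\ell}$. Apply Lemma~\ref{lem:Remez} to $R-1$. It shows that every zero $X\in K$ of $q_n$ lies within $e^{-b\ell}$ of a zero $y$ of $Q_J$, for some $J=J_i\cup J_{i+1}$. Here $0<b\le1$ is a constant.

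It is enough to treat one block $J$ and, conditionally on its columns, one zero $y$. Let $U$ and $V$ be the parts of $[1,n]$ to the left and to the right of $J$. Each is empty or has length at least $\ell$. Reflection in the antidiagonal preserves the law of $H_n$, so we may assume $|V|\geq n/3$.

\emph{Step 2: the multiplicity is bounded.} Put $t=b\ell/12$ and $D=D(y,e^{-3t})$. The columns in $U$ and $V$ are independent of $y$, so it is likely that both intervals are $t$-regular at $y$. Then
\[
\beta=\frac{u^TA_UA_J}{Q_U},\qquad F=\beta\,\xi_V=\frac{q_n}{Q_UQ_V}
\]
are holomorphic in $D$, and $F$ has the same zeros there as $q_n$. By \eqref{eq:inv} and \eqref{eq:anti}, it is likely that
\[
e^{-C\ell}\le\|\beta\|\le e^{C\ell}\quad\text{and}\quad |F|\le e^{C\ell}\quad\text{on }D,\qquad |F(y)|\geq e^{-C\ell}.
\]
Let $X$ be any zero of $F$ with $|X-y|\le e^{-b\ell}$, and write $F(z)=\sum_{j\geq1}f_j(z-X)^j$. Cauchy's estimate gives $|f_j||y-X|^j\le e^{C\ell}(2e^{-3b\ell/4})^j$. Comparing with the lower bound for $|F(y)|$, we find a constant $s_0$ such that
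\begin{equation}\label{eq:s0}
\max_{1\le j\le s_0}|f_j|\geq e^{-C\ell}.
\end{equation}

\emph{Step 3: lowering the multiplicity.} We claim that for every $s\geq2$ and $B>0$ there is $B'$ such that it is likely that no such $X$ satisfies
\begin{equation}\label{eq:mult}
|f_s|\geq e^{-B\ell},\qquad |f_j|\le e^{-B'\ell}\quad\text{for } j<s .
\end{equation}
Split $V$ into consecutive intervals $V_1,V_2$ with $|V_1|=k=\kappa\ell$. We will choose first the integer $\kappa$ and then $B'$ large. Write $O^*(w)$ for a quantity bounded by $e^{C\ell}w$, where $C$ may depend on $s$ and $B$ but not on $\kappa$ or $B'$. Under \eqref{eq:mult},
\begin{equation}\label{eq:Taylor}
F(z)=f_s(z-X)^s+O^*\big(e^{-B'\ell}+|z-X|^{s+1}\big),\qquad |z-X|\le\tfrac14e^{-3t}.
\end{equation}

It is likely that $V_1$ and $V_2$ are $t$-regular at $y$, and that $\|\xi_V-\xi_{V_1}\|\le e^{-ck}$ on $D$ except on a set of area $e^{-ck}$. By the mean value property, $F_1:=\beta\,\xi_{V_1}$ then satisfies $F-F_1=O^*(e^{-ck})$ on $D(y,\frac12e^{-3t})$. By \eqref{eq:Taylor} and Rouch\'e's theorem, $F_1$ has a zero $x$ with
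\begin{equation}\label{eq:r}
r:=|x-X|\le e^{-ck/2s}.
\end{equation}
The function $F_1$ has at most $n$ zeros, and they do not depend on the columns in $V_2$. We therefore condition on all other columns and fix $x$.

Let $G=\beta A_{V_1}/Q_{V_1}=\sum_jG_j(z-x)^j$. This is a covector function with $Gu=F_1$. Define a form of degree $s$ by
\[
Y(v)=(G_{s-1}v)^s-s^s(G_0v)(G_sv)^{s-1}.
\]
The $G_j$ and $Y$ are independent of $\xi:=\xi_{V_2}(x)$. Put $\theta=(u^TA_{V_1}/Q_{V_1})\,\xi_{V_2}$, so that $G\xi_{V_2}=\theta F$ and $\theta=O^*(1)$ on $D$. By \eqref{eq:anti}, it is likely that
\begin{equation}\label{eq:generic}
|\theta(x)|\geq e^{-\ell},\qquad |G_j\xi|\geq e^{-\ell}\|G_j\|\quad(0\le j\le s),\qquad |Y(\xi)|\geq e^{-\ell}\|Y\| .
\end{equation}
By \eqref{eq:inv}, it is also likely that $\|G_0\|\geq e^{-Ck}$. We show that these inequalities contradict \eqref{eq:mult}.

First, $|\theta(x)F(x)|=|G_0\xi|\geq e^{-Ck-\ell}$. If $B'$ is large in terms of $\kappa$, then \eqref{eq:Taylor} gives $r^s\geq e^{-Ck-C\ell}$, and we may arrange that $e^{-B'\ell}\le r^{s+1}$. Put $f=\theta(x)f_s$, so that $f$ and $1/f$ are $O^*(1)$. We obtain
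\[
G(z)\xi_{V_2}(z)=f\,(z-X)^s+O^*(r^{s+1}),\qquad |z-x|\le r .
\]
For $j\le s$, the $j$th Taylor coefficient of the left side at $x$ is $G_j\xi+O^*(\sum_{i<j}\|G_i\|)$. Cauchy's estimate, \eqref{eq:generic} and induction on $j$ give
\begin{equation}\label{eq:Gj}
G_j\xi=f\binom sj(x-X)^{s-j}+O^*(r^{s+1-j}),\qquad \|G_j\|=O^*(r^{s-j}),\qquad 0\le j\le s .
\end{equation}
When these are substituted into $Y$, the main terms cancel. Thus
\begin{equation}\label{eq:Ysmall}
Y(\xi)=O^*(r^{s+1}).
\end{equation}

Next we bound $\|Y\|$ from below. We have $G_0u=F_1(x)=0$. Also $G_su=F_1^{(s)}(x)/s!=f_s+O^*(r+e^{-ck})$, so $|G_su|\geq\frac12e^{-B\ell}$ for large $\kappa$. By \eqref{eq:Gj}, $r^s=O^*(\|G_0\|)$. The value of $Y$ at $u$ is $(G_{s-1}u)^s$, and its differential at $u$ is
\[
s(G_{s-1}u)^{s-1}G_{s-1}-s^s(G_su)^{s-1}G_0 .
\]
Both are bounded by a constant times $\|Y\|$. It follows that
\[
r^s=O^*\big(\|Y\|+r\|Y\|^{(s-1)/s}\big).
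\]
Since $s\geq2$, this gives $r^s=O^*(\|Y\|)$. Hence $Y\ne0$ and, by \eqref{eq:Ysmall}, $|Y(\xi)|=O^*(r\|Y\|)$. In view of \eqref{eq:r}, this contradicts \eqref{eq:generic} when $\kappa$ is large. The claim is proved.

\emph{Conclusion.} Start from \eqref{eq:s0} and apply the claim for $s=s_0,\ldots,2$. It is likely that $|F'(X)|\geq e^{-C\ell}$ at every zero $X$ under consideration. By Cauchy's estimate there is no other zero within $e^{-C_1\ell}$ of $X$, for a constant $C_1$. It remains to choose $C_0\geq C_1$ so large that $|V_2|\geq\ell$ in every application of the claim.
\end{proof}

\section{Poles and residues}\label{sec:poles}

For a simple zero $x$ of $Q_I$, let $P^I_x$ be the residue of $(z-M_I)^{-1}$ at $x$. It has rank one and trace one, and by \eqref{eq:Green} its entries are the residues of the functions $g^I_{ij}$. We treat $H$ and $M$ together by letting $I_n=[1,n]$ or $I_n=[-n,n]$, respectively. All statements in this section hold almost surely.

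For each $z\in\Omega$, Lemmas~\ref{lem:LD} and \ref{lem:est} give $|I_n|^{-1}\log|Q_{I_n}(z)|\to\gamma_1(z)$ almost surely. These functions are potentials of probability measures on a fixed disk, so they are bounded in $L^2_{\rm loc}$. By Fubini's theorem they converge in $L^1_{\rm loc}$. As in \cite{GK}, we conclude that
\begin{equation}\label{eq:esd}
\frac1{|I_n|}\sum_{Q_{I_n}(x)=0}\delta_x\longrightarrow\sigma\qquad\text{weakly}.
\end{equation}
Since $\gamma_1\geq\frac1{p+1}\int\log|t|\,d\mu_p>-\infty$, the measure $\sigma$ has no atoms. In particular $\sigma(\Omega)=1$.

\begin{lemma}\label{lem:compare}
There are $c,C,\delta>0$ such that the following holds for all large $n$, all intervals $I,I'\subset[-n,n]$ of length at least $\sqrt n$, and all zeros $x\in K$ of $Q_I$.
\begin{itemize}
\item[(a)] The zero $x$ is simple, and is at distance at least $n^{-C}$ from the other zeros of $Q_I$.
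\item[(b)] Let $L\geq\sqrt n$ be an integer, $i,j\in I$, $|i-j|\le\delta L$, and suppose that $I$ and $I'$ have the same intersection with $[i-L,i+L]$. If $|P^I_x(i,j)|>e^{-cL}$, then $Q_{I'}$ has a simple zero $x'$ with
\[
|x-x'|\le e^{-cL},\qquad |P^I_x(i,j)-P^{I'}_{x'}(i,j)|\le e^{-2cL}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Theorem~\ref{theo:gap}, with $T$ a large multiple of $\log n$, and the Borel-Cantelli lemma. We use it on a compact neighborhood $K'$ of $K$.

For (b), fix $z\in K'$, and suppose first that $I=[m,l]$ and $I'=[m,l']$ with $l<l'$. Then $l-j\geq L/2$, and Lemma~\ref{lem:decouple} gives $g^{I'}_{ij}/g^I_{ij}=1+O(e^{-cL})$. By \eqref{eq:anti} and \eqref{eq:inv},
\[
|Q_I|\geq e^{-\epsilon L}\|u^TA_{[m,j]}\|\,\|A_{[j+1,l]}\|,\qquad |Q_{[m,i-1]}|\le e^{C|i-j|+\epsilon L}\|u^TA_{[m,j]}\| .
\]
Hence $|g^I_{ij}|\le e^{(C\delta+2\epsilon)L}$. Each of these estimates fails with probability exponentially small in $L$. A change of the left endpoint is treated symmetrically.

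Take $\delta$ and $\epsilon$ small, and rename $c$. There are only polynomially many choices of $I,I',i,j,L$ with $I\neq I'$. So for large $n$, each of the functions $R=g^I_{ij}-g^{I'}_{ij}$ satisfies $|R|\le e^{-3cL}$ on $K'$, except on a set of area $e^{-3cL}$. Its degree is $O(n)$.

By (a), a disk $D(x,d)$ with $d=\frac13n^{-C}$ contains at most one zero of each of $Q_I$ and $Q_{I'}$. Suppose it contains no zero of $Q_{I'}$ different from $x$. Lemma~\ref{lem:Remez} applied to $(z-x)R$ bounds the residue of $R$ at $x$ by $8e^{-3cL}$, and the assertion follows with $x'=x$.

Otherwise let $x'$ be that zero, and apply Lemma~\ref{lem:Remez} to $h=(z-x)(z-x')R$. We have
\[
h(x)=(x-x')P^I_x(i,j),\qquad h(x')=(x-x')P^{I'}_{x'}(i,j).
\]
The first identity gives $|x-x'|\le8e^{-2cL}$. The difference of the residues is a difference quotient of $h$, so by Cauchy's estimate it is at most $n^Ce^{-3cL}$.
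\end{proof}

\begin{definition}
For $\lambda\in\Omega$, let $x_n(\lambda)$ be a zero of $Q_{I_n}$ nearest to $\lambda$. Let $\Lambda$ be the set of $\lambda\in\Omega$ such that $x_n(\lambda)\to\lambda$ geometrically fast and $P^{I_n}_{x_n(\lambda)}(i,j)\not\to0$ for some $i,j$. For $\lambda\in\Lambda$ put
\[
P_\lambda(i,j)=\lim_{n\to\infty}P^{I_n}_{x_n(\lambda)}(i,j).
\]
\end{definition}

The next lemma shows that these limits exist. Call $(i,j)\in I_n^2$ \emph{admissible} if $L:=n-|i|\geq2\sqrt n$ and $|i-j|\le\delta L$, where $\delta>0$ depends on $K$.

\begin{lemma}\label{lem:pair}
The set $\Lambda$ is countable and the limits $P_\lambda(i,j)$ exist. For all large $n$ and each admissible $(i,j)$, some zeros $x$ of $Q_{I_n}$ can be paired with points $\lambda\in\Lambda$ so that
\begin{equation}\label{eq:paired}
|x-\lambda|+|P^{I_n}_x(i,j)-P_\lambda(i,j)|\le e^{-cL}
\end{equation}
for each pair, and
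\begin{equation}\label{eq:unpaired}
\sum_{x\in K\text{ unpaired}}|P^{I_n}_x(i,j)|+\sum_{\lambda\in\Lambda\cap K\text{ unpaired}}|P_\lambda(i,j)|\le e^{-cL}.
\end{equation}
The union of these pairings over all admissible $(i,j)$ is one-to-one.
\end{lemma}

\begin{proof}
Let $K_1\subset\Omega$ be a compact neighborhood of $K$, and apply Lemma~\ref{lem:compare} on a neighborhood of $K_1$. For $m\geq n$ put $L_m=m-|i|$, so that $L_m\geq2\sqrt m$. Call a zero $x$ of $Q_{I_m}$ \emph{heavy} if $|P^{I_m}_x(i,j)|>e^{-cL_m}$.

A heavy zero near $K_1$ has a successor: a zero of $Q_{I_{m+1}}$ at distance at most $e^{-cL_m}$, whose residue differs by at most $e^{-2cL_m}$. The successor is again heavy. So each heavy zero in $K_1$ starts a chain that converges geometrically, and along which the residues have a nonzero limit. The limit point belongs to $\Lambda$. By separation, the successor is simply the nearest zero, so the chain does not depend on $(i,j)$.

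Conversely, let $\lambda\in\Lambda\cap K$, and suppose that $P^{I_m}_{x_m(\lambda)}(i,j)\not\to0$. Then $x_m(\lambda)$ is heavy for arbitrarily large $m$, and by separation its chain is $x_m(\lambda),x_{m+1}(\lambda),\ldots$ This proves the first assertion.

Pair each heavy zero of $Q_{I_n}$ in $K_1$ with the limit of its chain. Summing along the chain bounds the left side of \eqref{eq:paired} by $Ce^{-cL}$. Two zeros paired with the same point would violate separation, so the union of the pairings is one-to-one. The first sum in \eqref{eq:unpaired} is at most $|I_n|e^{-cL}$.

Let $\lambda\in\Lambda\cap K$ be unpaired, with $P_\lambda(i,j)\ne0$. Take the least $m>n$ for which $\lambda$ is the limit of a chain started at a heavy zero $x\in K_1$ of $Q_{I_m}$. Then $|P^{I_m}_x(i,j)|\le2e^{-cL_{m-1}}$. Otherwise Lemma~\ref{lem:compare}(b), applied from $I_m$ to $I_{m-1}$, would give a heavy predecessor in $K_1$. Hence $|P_\lambda(i,j)|\le Ce^{-cL_m}$. At most $|I_m|$ points $\lambda$ correspond to a given $m$, so the second sum is at most $Cne^{-cL}$. Replace $c$ by $c/2$.
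\end{proof}

Consequently, if $x,\lambda\in K$ are paired for one admissible $(i,j)$, then for any other they are either paired together or both unpaired. In both cases
\begin{equation}\label{eq:allij}
|P^{I_n}_x(i,j)-P_\lambda(i,j)|\le e^{-cL}.
\end{equation}
This applies to $x=x_n(\lambda)$ for each fixed $\lambda\in\Lambda$ in the interior of $K$ and all large $n$.

In the two-sided case, Lemma~\ref{lem:compare}(b) also shows that replacing $I_n$ by $I_n+1$ changes neither $\Lambda$ nor $P_\lambda$. So the construction commutes with shifts.

\begin{lemma}\label{lem:residue}
For every $z_0\in\Omega$ and $\epsilon>0$ there is a nonrandom neighborhood of $z_0$ such that, for all large $n$, all zeros $x$ of $Q_{I_n}$ in it, and all $i,j\in I_n$,
\[
|P^{I_n}_x(i,j)|\le\begin{cases}e^{\epsilon n+(i-j)\gamma_1(z_0)},&i\le j,\\ e^{\epsilon n+(i-j)\gamma_2(z_0)},&i>j.\end{cases}
\]
\end{lemma}

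\begin{proof}
Write $I_n=[m,n]$. By \eqref{eq:Green} and \eqref{eq:minor}, the quantity $|Q_{I_n}\,(z-M_{I_n})^{-1}(i,j)|$ is at most
\[
\|A_{[m,i-1]}\|\,\|A_{[j+1,n]}\|\quad(i\le j),\qquad \|A_{[m,j]}\|\,\|{\wedge^2A_{[j+1,i-1]}}\|\,\|A_{[i,n]}\|\quad(i>j).
\]
Bound these norms by Lemma~\ref{lem:LD}, using the trivial bound for intervals shorter than a small multiple of $\epsilon n$. Bound $|Q_{I_n}|$ from below by Lemma~\ref{lem:LD} and \eqref{eq:anti}. For large $n$, the entries of the resolvent then satisfy the asserted bounds, with $\epsilon/2$, near $z_0$ and outside a set of area $e^{-cn}$. Multiply by $z-x$ and apply Lemmas~\ref{lem:compare}(a) and \ref{lem:Remez}.

The neighborhood can be taken to be a rational disk, and $\epsilon$ and $\gamma_j(z_0)$ can be replaced by nearby rational numbers. Hence one null set serves for all $z_0$ and $\epsilon$.
\end{proof}

\begin{lemma}\label{lem:eigen}
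For $\lambda\in\Lambda$ we have $P_\lambda(i,j)=\psi_\lambda(i)\tilde\psi_\lambda(j)$, where $\psi_\lambda$ and $\tilde\psi_\lambda$ solve the right and left eigenvalue equations. As $i\to+\infty$,
\begin{equation}\label{eq:decay}
|\psi_\lambda(i)|,\ |\tilde\psi_\lambda(-i)|\le e^{(\gamma_2(\lambda)+o(1))i},\qquad
|\tilde\psi_\lambda(i)|,\ |\psi_\lambda(-i)|\le e^{(-\gamma_1(\lambda)+o(1))i},
\end{equation}
where negative indices are omitted in the one-sided case. Moreover, $\sum_iP_\lambda(i,i)=1$.
\end{lemma}

\begin{proof}
The vanishing of $2\times2$ minors passes to the limit, and so do the eigenvalue equations, since the matrix is banded. Fix $a,b$ with $P_\lambda(a,b)\ne0$. For large $|i|$ take $n=\lceil C_2|i|\rceil$. If $C_2$ is large, then $(i,b)$ and $(a,i)$ are admissible, and the error in \eqref{eq:allij} is smaller than the bounds in \eqref{eq:decay}. Now \eqref{eq:decay} follows from Lemma~\ref{lem:residue} with $z_0=\lambda$ and $\epsilon$ arbitrarily small.

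The matrix $P=P^{I_n}_{x_n(\lambda)}$ has trace one. For $|i|\le n/2$ its diagonal entries are within $e^{-cn}$ of those of $P_\lambda$. For $|i|>n/2$ they equal $P(i,b)P(a,i)/P(a,b)$, which is $O(e^{-cn})$ by Lemma~\ref{lem:residue} and $\gamma_1>\gamma_2$. Let $n\to\infty$.
\end{proof}

By \eqref{eq:decay}, $P_\lambda(i,i)$ decays exponentially. So the center $\nu(\lambda)$ of Theorem~\ref{theo:two} is defined, also in the one-sided case.

\begin{lemma}\label{lem:center}
For $0<\epsilon<1$ there is $c>0$ such that, for all large $n$ and all $\lambda\in\Lambda\cap K$,
\begin{equation}\label{eq:twosites}
\min\big(|P_\lambda(i,i)|,|P_\lambda(j,j)|\big)\le e^{-c\max(n,|j|)}\qquad\text{if } |i|\le n,\ |i-j|\geq\epsilon n .
\end{equation}
Furthermore, $|P_\lambda(\nu,\nu)|\geq1/n$ if $\nu=\nu(\lambda)\in I_n$.
\end{lemma}

\begin{proof}
Put $m=2\max(n,|j|)$, so that $|i-j|\geq\epsilon m/4$. For a zero $x$ of $Q_{I_m}$ near $K$, Lemma~\ref{lem:residue} and compactness give
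\[
|P^{I_m}_x(i,i)P^{I_m}_x(j,j)|=|P^{I_m}_x(i,j)P^{I_m}_x(j,i)|\le e^{-cm}.
\]
If $\lambda$ is paired at level $m$ for both $(i,i)$ and $(j,j)$, then \eqref{eq:twosites} follows from \eqref{eq:paired}. Otherwise it follows from \eqref{eq:unpaired}.

Take $i=\nu$ and $\epsilon=1/4$. The indices $j$ with $|j-\nu|\geq n/4$ contribute $o(1)$ to the sum $\sum_jP_\lambda(j,j)=1$. There are at most $n/2+1$ other indices, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:count}
For every continuous $f$ with compact support in $\Omega$,
\[
\frac1{|I_n|}\sum_{\lambda\in\Lambda,\ \nu(\lambda)\in I_n}f(\lambda)\longrightarrow\int f\,d\sigma .
\]
In the two-sided case, \eqref{eq:intensity} holds and $\Lambda\subset\supp\sigma$.
\end{lemma}

\begin{proof}
Assume $0\le f\le1$, let $K$ contain $\supp f$ in its interior, and fix a small $\epsilon>0$. Let $S_n$ be the sum in the statement, and $Z_n$ the sum of $f$ over the zeros of $Q_{I_n}$.

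By Lemmas~\ref{lem:center} and \ref{lem:pair}, every $\lambda\in\Lambda\cap K$ with $|\nu(\lambda)|\le(1-\epsilon)n$ is paired with a zero of $Q_{I_n}$. Hence
\[
S_{\lfloor(1-\epsilon)n\rfloor}\le Z_n+o(n).
\]
Conversely, a zero $x\in\supp f$ has an index $i$ with $|P^{I_n}_x(i,i)|\geq1/(3n)$, since the trace is one. If $|i|\le(1-\epsilon)n$, then $x$ is paired with a point $\lambda$ for which $|P_\lambda(i,i)|\geq1/(4n)$. By \eqref{eq:twosites}, $|\nu(\lambda)-i|<\epsilon n$, so $\nu(\lambda)\in I_n$.

If $i>(1-\epsilon)n$, apply Lemma~\ref{lem:compare}(b) with $I'=[\lceil(1-3\epsilon)n\rceil,n]$ and $L=\lfloor\epsilon n\rfloor$. It shows that $x$ is exponentially close to a zero of $Q_{I'}$. By separation there are at most $|I'|$ such $x$. The left end is treated in the same way in the two-sided case. Therefore
\[
Z_n\le S_n+6\epsilon n+o(n).
\]
With \eqref{eq:esd}, this proves the convergence.

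In the two-sided case, the variables $\sum_{\nu(\lambda)=m}f(\lambda)$, $m\in\Z$, form a nonnegative stationary ergodic sequence. By the ergodic theorem their mean is $\int f\,d\sigma$. Both sides of \eqref{eq:intensity} are carried by $\Omega$, so they are equal. By stationarity, almost surely no point of $\Lambda$ lies outside $\supp\sigma$.
\end{proof}

Suppose now that $\mu_0$ is not a point mass. Then $\Omega=\C$, and we may take for $K$ a disk containing all the spectra in its interior. For large $n$ the matrix $M_{I_n}$ is diagonalizable, so $M_{I_n}^m=\sum_xx^mP^{I_n}_x$. For fixed $m,i,j$, the $(i,j)$ entry of the left side is eventually independent of $n$. Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:moments}
\sum_{\lambda\in\Lambda}|P_\lambda(i,j)|<\infty,\qquad
\sum_{\lambda\in\Lambda}\lambda^mP_\lambda(i,j)=\begin{cases}H^m(i,j),&I_n=[1,n],\\ M^m(i,j),&I_n=[-n,n].\end{cases}
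\end{equation}

\section{One-sided operator and Hermite-Pad\'e approximation}\label{sec:HP}

We need a uniqueness theorem of the kind found by Beurling and Gonchar, see \cite{RS}. We include a short proof.

\begin{lemma}\label{lem:unique}
Let $f$ be a measurable complex function on a disk $D$. Suppose there are $c>0$ and rational functions $f_n$ of degree $O(n)$ such that the area of $\{z\in D:|f-f_n|>e^{-cn}\}$ tends to zero. If $f$ vanishes on a set of positive area, then $f=0$ almost everywhere.
\end{lemma}

\begin{proof}
We may assume $f_n\not\equiv0$. The gradient of $\frac1n\log|f_n|$ is bounded by $\frac1n\sum|z-\zeta|^{-1}$, where $\zeta$ runs over the zeros and poles. So it is bounded in $L^{3/2}(D)$. Truncate $\frac1n\log|f_n|$ to the range $[-c,0]$. The truncations are bounded in $W^{1,3/2}(D)$ and converge in measure to $-c\mathbf 1_{\{f=0\}}$. An indicator function in $W^{1,3/2}(D)$ is constant.
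\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:one}]
Take $I_n=[1,n]$. By Lemma~\ref{lem:count}, we can list $\Lambda$ as $\lambda_1,\lambda_2,\ldots$ with nondecreasing centers $\nu_k$. Then $\nu_k\sim k$ and $\frac1n\sum_{k\le n}\delta_{\lambda_k}\to\sigma$.

Put $c_{j,k}=P_{\lambda_k}(1,j)$. A right eigenvector of $H$ is determined by its first coordinate. A left eigenvector is determined by its first $p$ coordinates, since $a_n^{(p)}\ne0$. Hence $(c_{1,k},\ldots,c_{p,k})\neq0$.

For large $k$, put $\nu=\nu_k$. By Lemma~\ref{lem:center}, $\lambda_k$ is paired with a zero $x$ of $q_{2\nu}$ whose residue $P$ satisfies $|P(\nu,\nu)|\geq1/(2\nu)$. By Lemma~\ref{lem:residue},
\[
|P(1,j)|=|P(1,\nu)P(\nu,j)|/|P(\nu,\nu)|\le e^{-c\nu}.
\]
Now \eqref{eq:allij} gives $|c_{j,k}|\le e^{-ck}$.

(i) Formula \eqref{eq:Borel} follows from \eqref{eq:moments}. The orthogonality relations then follow from \eqref{eq:Kal}.

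(ii) Let $\mathcal N$ consist of the points $\lambda_k$, and of all $z$ that lie within $e^{-\sqrt n}$ of $\lambda_n$ or of a zero of $q_n$ for infinitely many $n$. Since $\sum_n(n+1)e^{-\beta\sqrt n}<\infty$ for every $\beta>0$, this set has Hausdorff dimension zero. Off $\mathcal N$ the series converge absolutely.

By Lemma~\ref{lem:decouple}, on any fixed disk and for all large $n$ we have $\|\xi_{[1,n+1]}-\xi_{[1,n]}\|\le e^{-cn}$, except on a set of area $e^{-cn}$. Lemma~\ref{lem:Remez} with $d=e^{-\sqrt{n+1}}$ shows that $\xi_{[1,n]}(z)$ converges geometrically at each $z\notin\mathcal N$.

To identify the limit, compare $q_{n,j}(z)/q_n(z)=\sum_xP^{I_n}_x(1,j)/(z-x)$ with \eqref{eq:Borel} by means of Lemma~\ref{lem:pair}. The pairs and the unpaired zeros contribute $O(ne^{-cn+2\sqrt n})$ to the difference. Each $\lambda_k$ with $c_{j,k}\ne0$ is paired for all large $n$. So the contribution of the unpaired $\lambda_k$ tends to zero, by absolute convergence.

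For \eqref{eq:rate}, fix $z$ such that $\Gamma_z$ is Zariski dense. Then $\Gamma_z$ is irreducible on $\wedge^2\C^{p+1}$, and the lower bound of Lemma~\ref{lem:LD} holds for vectors of that representation too. Let $\Phi_n=\lim_m\xi_{[n+1,m]}$ and $B=A_{[1,n]}$. These are independent, and $\Phi_0$ is proportional to $B\Phi_n$. By \eqref{eq:anti} for the form $u_1^T$, almost surely $\|u\wedge\Phi_n\|=e^{o(n)}\|\Phi_n\|$. The sine of the angle between $\xi_{[1,n]}$ and $\Phi_0$ is therefore
\[
\frac{\|{\wedge^2B}\,(u\wedge\Phi_n)\|}{\|Bu\|\,\|B\Phi_n\|}=e^{(\gamma_2-\gamma_1)n+o(n)}\qquad\text{almost surely}.
\]
Both vectors have first coordinate $1$ and remain bounded, so this sine is comparable to their distance. Fubini's theorem gives \eqref{eq:rate}.

(iii) Every point of $\supp\sigma$ is a limit point of $(\lambda_k)$, by equidistribution. For the converse, let $x$ and $\nu$ be as above. Apply Lemma~\ref{lem:compare}(b) with $I=[1,2\nu]$, $I'=[-2\nu,2\nu]$, $i=j=\nu$ and $L=\nu-1$. Then apply Lemma~\ref{lem:pair} in the two-sided case. We find that $\lambda_k$ is within $e^{-ck}$ of the two-sided set $\Lambda$, which lies in $\supp\sigma$. In particular, the series \eqref{eq:Borel} are meromorphic off $\supp\sigma$.

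Finally, suppose that an open disk $D$ meets $\supp\sigma$, and that $\phi_j=h_j$ for all $j$ on a set of positive area, with $h_j$ meromorphic in $D$. Shrinking $D$ slightly, we may assume that the $h_j$ are meromorphic near $\overline D$. The partial sums of \eqref{eq:Borel} converge geometrically in $L^1(D)$. The Taylor polynomials of $h_j$ minus its principal parts do so as well. Lemma~\ref{lem:unique} gives $\phi_j=h_j$ almost everywhere in $D$. Applying $\bar\partial$, we see that every $\lambda_k\in D$ is a pole of some $h_j$. This is impossible, since $D$ contains infinitely many $\lambda_k$.
\end{proof}

\section{Two-sided operator}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{theo:two}]
Take $I_n=[-n,n]$. Part (i) is contained in Lemmas~\ref{lem:eigen} and \ref{lem:count}.

(ii) Put $\Lambda_0=\Lambda\cap S$. For $\lambda\in\Lambda_0$, exponential decay follows from \eqref{eq:decay}. The eigenvalue equations and the trace identity give
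\begin{equation}\label{eq:biorth}
\sum_i\tilde\psi_\lambda(i)\psi_{\lambda'}(i)=\delta_{\lambda\lambda'},\qquad\lambda,\lambda'\in\Lambda_0 .
\end{equation}
We now compute a von Neumann dimension by the mass transport principle (see \cite{LyP}). This requires no estimates near the exceptional set $E$.

Let $N_m$ be the number of points of $\Lambda$ with center $m$. It is finite, since its mean is $1$. Choose $t_\lambda>0$ so that
\[
\sup_i\,(1+|i-\nu(\lambda)|)^2\,t_\lambda|\psi_\lambda(i)|=1/N_{\nu(\lambda)} .
\]
The matrix $\mathcal T(i,\lambda)=t_\lambda\psi_\lambda(i)$ has bounded absolute row and column sums. So it defines a bounded operator $\ell^2(\Lambda_0)\to\ell^2(\Z)$, which is injective by \eqref{eq:biorth}. In the polar decomposition $\mathcal T=\mathcal U|\mathcal T|$, the operator $\mathcal U$ is therefore an isometry, and $\mathcal U\mathcal U^*=\Pi$. The numbers
\[
w(i,m)=\sum_{\lambda\in\Lambda_0,\ \nu(\lambda)=m}|\mathcal U(i,\lambda)|^2
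\]
do not depend on the normalization of the $\psi_\lambda$, and their construction commutes with shifts. Hence $\E w(0,m)=\E w(-m,0)$. By \eqref{eq:intensity},
\[
\E\langle\Pi e_0,e_0\rangle=\sum_m\E w(0,m)=\sum_i\E w(i,0)=\E\,\#\{\lambda\in\Lambda_0:\nu(\lambda)=0\}=\sigma(S).
\]
This is \eqref{eq:dimension}. By stationarity, $\Pi$ is almost surely the identity if and only if $\sigma(S)=1$.

Suppose $\sigma(S)=1$. Then $\Lambda_0=\Lambda$ by \eqref{eq:intensity}, and the same argument shows that the $\tilde\psi_\lambda$ are complete. Let $v\in\ell^2(\Z)$ satisfy $(M-z)^rv=0$. Then $\sum_i\tilde\psi_\lambda(i)v(i)=0$ for all $\lambda\ne z$. If $z\notin\Lambda$, this gives $v=0$. If $z\in\Lambda$, it shows with \eqref{eq:biorth} that $v$ is a multiple of $\psi_z$.

(iii) Formula \eqref{eq:expansion} follows from \eqref{eq:moments}. Suppose $\supp\sigma\subset S$, and fix $j$. For large $|i|$ take $n=\lceil C_2|i|\rceil$, with the constant $C_2$ chosen so that $(i,j)$ is admissible. Cover $\supp\sigma$ by finitely many neighborhoods from Lemma~\ref{lem:residue}, using
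\[
\epsilon=\min(\gamma_1(z_0),-\gamma_2(z_0))/(2C_2)
\]
at the point $z_0$. Every paired zero lies in one of them, so $|P^{I_n}_x(i,j)|\le C_je^{-c|i|}$ for each such zero. There are at most $2n+1$ of these. The required bound follows from \eqref{eq:paired} and \eqref{eq:unpaired}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
The sum of all $p+1$ Lyapunov exponents is $\int\log|t|\,d\mu_p$. In case (a) this gives $\gamma_1+\gamma_2=0$. Hence $\Omega\subset S$ and $\sigma(S)=1$.

In case (b), $\supp\sigma\subset D(0,2R)$ for large $R$. The ratio $Q_{[m,n]}/Q_{[m+1,n]}$ has the form $w-a_m^{(0)}$, with $w$ independent of $a_m^{(0)}$. Since $\int\log|w-t|\,d\mu_0(t)\geq\log R-\frac12$, we get $\gamma_1\geq\log R-\frac12$.

For $|z|\le2R$, the operator norm of $A_n^{-1}$ with respect to the norm $\max_jR^{-j/p}|v_j|$ is at most $CR^{1/p}/|a_n^{(p)}|$, with $C$ independent of $R$. So every exponent is at least $-\frac1p\log R-C$. Consequently,
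\[
\gamma_2\le C-\gamma_1+\tfrac{p-1}p\log R\le C'-\tfrac1p\log R<0
\]
for large $R$, and $\supp\sigma\subset S$.
\end{proof}

If $\mu_0$ is not a point mass, then \eqref{eq:moments} gives
\begin{equation}\label{eq:W}
W(z)=\sum_{\lambda\in\Lambda}\frac{P_\lambda(0,0)}{z-\lambda}
\end{equation}
for large $|z|$. We use this series to define $W$ wherever it converges absolutely. The relation found in \cite{LP} near infinity then persists inside the spectrum.

\begin{corollary}
Assume \textup{(a1), (a2)}, and that $\mu_0$ is not a point mass. Let $z$ satisfy $\int|z-t|^{-1}d\sigma(t)<\infty$, as Lebesgue almost every $z$ does. Then \eqref{eq:W} converges absolutely almost surely. If $W(z)$ is integrable, then
\[
\E W(z)=\int\frac{d\sigma(t)}{z-t}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:intensity}, the stationary variables $\sum_{\nu(\lambda)=m}|z-\lambda|^{-1}$ are integrable. Hence they are almost surely $o(|m|)$. By \eqref{eq:twosites}, for large $|\nu(\lambda)|$ the sum of $|P_\lambda(j,j)|$ over $|j-\nu(\lambda)|\geq|\nu(\lambda)|/2$ is at most $e^{-c|\nu(\lambda)|}$. So \eqref{eq:W} converges absolutely. By the trace identity, so does
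\[
X_m=\sum_{\lambda\in\Lambda}\frac1{z-\lambda}\Big(\sum_{j\geq m}P_\lambda(j,j)-\mathbf 1_{\{\nu(\lambda)\geq m\}}\Big).
\]
The sequence $(X_m)$ is stationary, and
\[
X_0-X_1=W(z)-\sum_{\nu(\lambda)=0}\frac1{z-\lambda}.
\]
If $W(z)$ is integrable, the ergodic theorem gives $(X_0-X_n)/n\to\E(X_0-X_1)$. By stationarity, the left side tends to zero in probability. Hence $\E(X_0-X_1)=0$, and \eqref{eq:intensity} finishes the proof.
\end{proof}

\end{document}
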